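# Sharp MSE Limits of Near-Optimally Trained VAE Estimators for I.I.D. Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**—The VAE-real estimator of Baur, Fesl, and Utschick is trained on noisy observations alone and is meant to approach the minimum mean squared error (MMSE) as training succeeds. We determine how close it can get. We consider $N\to\infty$ i.i.d. coefficients of finite variance in white Gaussian noise. The variational autoencoder (VAE) has a diagonal decoder covariance, a diagonal Gaussian encoder with $O(N)$ latent dimensions, and arbitrary networks. If its population loss is within $o(N)$ of the optimum, the possible limits of its error per coefficient form exactly the interval $[2\mathsf M-\mathsf G,\,2\mathsf M]$, even with infinitely many latent samples. Here, $\mathsf M$ is the MMSE, and $\mathsf G$ is the supremum of the errors of genies whose side information makes the coefficient Gaussian. The interval contains $\mathsf M$ only for Gaussian priors. For Rayleigh coefficients with i.i.d. variances, the best such VAE lies as far above the MMSE as the genie-covariance estimator lies below it. For discrete or bounded priors, every such VAE has twice the MMSE. The proof rests on a rigidity theorem for nearly tight evidence lower bounds.

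## I. Introduction

A generative model learned from noisy data can serve as a prior for estimation. Baur, Fesl, and Utschick [1] use a VAE [2] for this purpose. Its decoder supplies the moments of a conditional linear MMSE estimator, which is averaged over the encoder distribution or evaluated at the encoder mean. Their variant VAE-real needs no clean data, and a similar scheme is used in image denoising [3]. They bound the distance to the conditional mean estimator (CME) in terms of the latent posterior, and argue that a well-designed, successfully trained VAE converges to the CME. We ask whether this argument can be turned into a guarantee.

Two lines of work bear on the question. The first concerns the tightness of the evidence lower bound (ELBO). Dai and Wipf [4] make it tight by sending the decoder variance to zero, which the noise floor of VAE-real forbids. Shekhovtsov, Schlesinger, and Flach [5], building on [6], show that an exactly tight exponential-family VAE is a generalized linear model. Their approximate version needs finite spaces and probabilities bounded away from zero. It does not cover Gaussian VAEs whose gap is small only per dimension.

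The second line concerns denoising by compression. A good lossy code for the noisy data behaves like a posterior sample and therefore has twice the MMSE [7], [8]. Song, Özgür, and Weissman [9] extend this to discrete memoryless channels and mixing sources. These results concern a single reconstruction. A VAE averages over a stochastic encoder, and with an unrestricted encoder this averaging can recover the CME exactly. The issue is how much a *Gaussian* encoder can recover.

Our *contributions* are as follows. The first three concern i.i.d. coefficients in white Gaussian noise and a diagonal decoder covariance.

- We find the exact set of limiting errors of near-optimally trained VAE-real estimators with diagonal encoders and $O(N)$ latent dimensions.
- For every non-Gaussian prior, we show that the training gap and the excess error of the averaged estimator cannot both be small per dimension. This holds for all signal and latent dimensions, and for full encoder covariances.
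- We extend the lower bound to the one-pass MAP-VAE estimator when the encoder variances are small relative to the decoder's Lipschitz constants. We also give sparse channels for which the bound exceeds the error of the zero estimate.
- For arbitrary signals of bounded power and diagonal encoders with $O(N)$ latent dimensions, we prove that a nearly tight ELBO forces the conditional estimate to be nearly quadratic in the encoder noise. This is a local, dimension-free counterpart of the result in [5].

The proofs use the information–estimation identities of [10], [11] and the classical device of rotating independent copies, as in [12]. The matching construction combines a quantizer with a linear map, in the spirit of hybrid digital–analog coding [13].

Section II fixes the model, Section III states the results, and Section IV applies them to channel estimation. Section V concludes, and the Appendix contains the proofs.

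*Notation*: Logarithms are natural. We write $D$ for relative entropy, $I$ for mutual information, $\mathrm h$ for differential entropy, and $\operatorname{mmse}(X|Z)=\mathrm E\|X-\mathrm E[X|Z]\|^2$. A law on $\mathbb C\cong\mathbb R^2$ is called *Gaussian* if it is bivariate normal, possibly improper or degenerate.

## II. Preliminaries

### A. Signal Model and Problem Formulation

We observe
$$y=h+n\in\mathbb C^N,\qquad n\sim\mathcal N_{\mathbb C}(0,\mathbf I),\tag{1}$$
with $n$ independent of $h$. Except in Theorem 3, the entries of $h$ are i.i.d. with a fixed law $\nu$ and $P=\mathrm E|h_1|^2<\infty$. The signal-to-noise ratio is absorbed into $\nu$.

Let $Y=H+W$ be the scalar version of (1). The CME applies $f(Y)=\mathrm E[H|Y]$ to each entry, and its error per entry is $\mathsf M=\operatorname{mmse}(H|Y)$.

A *Gaussian representation* of $\nu$ is a random element $U$ such that $H$ is Gaussian given $U$ and $(U,H)$ is independent of $W$. The choice $U=H$ always qualifies. Define
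$$\mathsf G=\sup_U\ \operatorname{mmse}(H|Y,U)\in[0,\mathsf M],\tag{2}$$
where the supremum is over all Gaussian representations.

### B. The VAE-real Estimator

Following [1], a VAE consists of the prior $p(z)=\mathcal N(0,\mathbf I)$ on $\mathbb R^{N_{\rm L}}$ and
$$q_y=\mathcal N\big(m(y),\operatorname{diag}\sigma^2(y)\big),\qquad p_\theta(y|z)=\mathcal N_{\mathbb C}\big(\mu(z),\Gamma(z)\big),$$
where $\Gamma(z)=\operatorname{diag}c(z)+\mathbf I$. The maps $m$, $\sigma>0$, $\mu$, and $c\ge0$ are arbitrary measurable functions. Expectations refer to the true law of $y$ and to $z\sim q_y$.

The population loss is $\mathcal L=\mathrm E[-\log p_\theta(y|z)]+R$, with the rate $R=\mathrm E\,D(q_y\|p)$. The *training gap* is
$$\Delta=\mathcal L-\mathrm h(y)=D\big(p(y)q_y(z)\,\|\,p(z)p_\theta(y|z)\big)\ge0.\tag{3}$$
Appendix C shows that $\inf\Delta=o(N)$ for every $N_{\rm L}\ge1$. Hence $\Delta=o(N)$ holds precisely when the loss is within $o(N)$ of its infimum.

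The conditional linear MMSE estimate of [1] equals $y+S(z,y)$, where
$$S(z,y)=\Gamma(z)^{-1}(\mu(z)-y).$$
Put $\bar S(y)=\int S(z,y)\,q_y(dz)$. With $z^1,\dots,z^K$ drawn independently from $q_y$, the estimators are
$$\hat h^{(K)}=y+\frac1K\sum_{k=1}^K S(z^k,y),\qquad \hat h^{(\infty)}=y+\bar S(y),\qquad \hat h^{\rm MAP}=y+S(m(y),y).$$
We denote their errors $\mathrm E\|\hat h-h\|^2/N$ by $\mathrm{NMSE}_K$, $\mathrm{NMSE}_\infty$, and $\mathrm{NMSE}_{\rm MAP}$. The samples are independent of $h$ given $y$, so
$$\mathsf M\le\mathrm{NMSE}_\infty\le\mathrm{NMSE}_K\le\mathrm{NMSE}_1.\tag{4}$$

## III. Limits of the VAE-Parameterized Estimator

### A. The Range of the MSE

Call a sequence of VAEs with $N\to\infty$ *near-optimal* if $N_{\rm L}=O(N)$ and $\Delta=o(N)$.

**Theorem 1.** *Consider the model of Section II.*

*(a) For every near-optimal sequence and every choice of $K=K_N\in\{1,2,\dots,\infty\}$,*
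$$2\mathsf M-\mathsf G\le\liminf\mathrm{NMSE}_K\le\limsup\mathrm{NMSE}_K\le2\mathsf M.$$

*(b) Every point of $[2\mathsf M-\mathsf G,\,2\mathsf M]$ is the limit of both $\mathrm{NMSE}_\infty$ and $\mathrm{NMSE}_{\rm MAP}$ for some near-optimal sequence with $N_{\rm L}\le2N+1$.*

*Proof:* See Appendices B and C.

*1) Interpretation:* In the limit, a near-optimal VAE treats a typical coefficient as if it had selected one Gaussian component $U$ and applied the estimator for that component. The selected component has the statistics of a posterior sample. However, it is determined by the vector $y$, so further latent samples do not average it out. A genie who knows the true component gains $\mathsf M-\operatorname{mmse}(H|Y,U)$ over the CME, and the VAE loses the same amount.

*2) A loss of exactly 3 dB:* If $\nu$ is discrete or has bounded support, all its Gaussian components are points, so $\mathsf G=0$. Every near-optimal sequence then has $\mathrm{NMSE}_K\to2\mathsf M$, however large $K$ is.

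### B. Arbitrary Latent Dimension

A larger latent space or a full encoder covariance does not restore optimality.

**Theorem 2.** *If $\nu$ is not Gaussian, there is an $\varepsilon(\nu)>0$ such that*
$$\frac{\Delta}{N}+\big(\mathrm{NMSE}_K-\mathsf M\big)\ge\varepsilon(\nu)$$
*for all $N$, $N_{\rm L}$, and $K$, and every VAE of Section II. The bound also holds if $q_y$ may have an arbitrary positive definite covariance depending on $y$.*

*Proof:* See Appendix B.

Together with Theorem 1(b), this gives $\mathsf G<\mathsf M$ for every non-Gaussian $\nu$. For Gaussian $\nu$, a constant $U$ gives $\mathsf G=\mathsf M$.

### C. The MAP-VAE Estimator

The loss alone does not control $\hat h^{\rm MAP}$. To see this, append $2N+1$ latent coordinates with unit variances and means $(\epsilon\operatorname{Re}y,\epsilon\operatorname{Im}y,0)$. Let the decoder ignore them unless the last one is exactly zero, in which case it outputs the CME and $c=0$. The loss changes by $O(\epsilon^2N)$, and $\hat h^{\rm MAP}$ becomes the CME.

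A lower bound therefore needs a regularity assumption. We use the Lipschitz assumption of [1, Thm. 1] together with small encoder variances.

**Corollary 1.** *In a near-optimal sequence, let $\mu$ be $L_1$-Lipschitz and let $\Gamma$ be $L_2$-Lipschitz in spectral norm, where $L_1,L_2$ may depend on $N$. If $(L_1^2/N+L_2^2)\,\mathrm E\|\sigma(y)\|^2\to0$, then $\liminf\mathrm{NMSE}_{\rm MAP}\ge2\mathsf M-\mathsf G$.*

*Proof:* See Appendix B.

This does not contradict [1, Thm. 1], which involves the moments of the exact posterior $p_\theta(z|y)$. It shows that the encoder variances cannot stand in for the posterior variances in that bound, even after near-optimal training.

### D. Rigidity of the Decoder

Let $\Pi S(\cdot,y)$ be the projection of $S(\cdot,y)$ in $L^2(q_y)$ onto polynomials in $z$ of degree at most two.

**Theorem 3.** *Let $h$ in (1) have any law with $\mathrm E\|h\|^2\le PN$, and allow any decoder covariance $\Gamma(z)\succeq\mathbf I$. Suppose that the encoder is diagonal, $N_{\rm L}\le\alpha N$, and $\Delta\le\delta N$ with $0<\delta\le1$. Then*
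$$\frac1N\,\mathrm E\|S-\Pi S\|^2\le C(P,\alpha)\,\delta^{1/32}.$$

*Proof:* See Appendix A.

The polynomial's coefficients may depend on $y$. This leaves room for the quantizers of Appendix C, which exact tightness [5] would exclude.

## IV. Example Application: Channel Estimation

The channel estimator of [1] uses a unitary pilot matrix $A$ and decoder covariances $Q^{\rm H}\operatorname{diag}(c)\,Q$, where $Q$ is a discrete Fourier transform. Multiplying the observation by $QA^{\rm H}$ and normalizing the noise gives the form of Section II.

Consider a conditionally Gaussian channel whose angular coefficients satisfy $h_i|\gamma_i\sim\mathcal N_{\mathbb C}(0,\gamma_i)$, where the pairs $(h_i,\gamma_i)$ are i.i.d. and $\mathrm E\gamma<\infty$. The decoder family contains this model exactly. The baseline *genie-cov* of [1] knows the $\gamma_i$ and has the error $\mathrm E[\gamma/(1+\gamma)]$.

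**Corollary 2.** *For this channel, $\mathsf G=\mathrm E[\gamma/(1+\gamma)]$. For every $K$, the smallest limit of $\mathrm{NMSE}_K$ over near-optimal sequences is*
$$\mathrm{NMSE}_{\rm CME}+\big(\mathrm{NMSE}_{\rm CME}-\mathrm{NMSE}_{\text{genie-cov}}\big),$$
*and it is attained with $N_{\rm L}=1$.*

*Proof:* See Appendix D.

For a sparse channel, let $\gamma=\gamma_0>0$ with probability $\pi_0$, and $\gamma=0$ otherwise. Then $P=\pi_0\gamma_0$ and $\mathsf G=P/(1+\gamma_0)$. As $\pi_0\to0$, dominated convergence gives
$$P-\mathsf M=\mathrm E|f(Y)|^2=\frac{\pi_0\gamma_0^2}{(1+\gamma_0)^2}\,\mathrm E\big[|Y|^2\Pr(\gamma=\gamma_0|Y)\,\big|\,\gamma=\gamma_0\big]=o(\pi_0).$$
Consequently,
$$\frac{2\mathsf M-\mathsf G}{P}\to2-\frac1{1+\gamma_0}>1.$$
For each sufficiently small fixed $\pi_0$, the estimator $\hat h^{(K)}$ of every near-optimal sequence is thus asymptotically worse than the estimate $\hat h=0$.

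The channels simulated in [1] have a few propagation clusters and dependent angular coefficients. Our bounds do not apply to them and do not conflict with those simulations.

## V. Conclusion

For i.i.d. coefficients and $O(N)$ latent dimensions, $2\mathsf M-\mathsf G$ is the best limiting error of the averaged VAE-real estimator under near-optimal training. For non-Gaussian priors, no increase in network size, latent dimension, or number of latent samples makes both the training gap and the excess error vanish per dimension. The obstruction comes from the Gaussian encoder, since the true prior combined with its exact posterior has $\Delta=0$ and yields the CME.

The results concern the population loss at one noise level. They do not cover the variants of [1] that train on clean data. They also leave open which point of the interval the exact minimizers select.

## Appendix

### A. Proof of Theorem 3

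Write $\|X\|_*^2=\mathrm E\|X\|^2/N$, with the associated real inner product $\langle\cdot,\cdot\rangle_*$. Put $\tau=\sqrt\delta$, $S=S(z,y)$, and $\bar S=\bar S(y)$. Constants $C$ depend only on $P$ and, wherever Lemma 1 is used, on $\alpha$.

We have $-\log p_\theta(y|z)\ge N\log\pi+\|S\|^2$ and $\mathrm h(y)\le N\log(\pi e(1+P))$. Hence
$$R+\mathrm E\|S\|^2\le CN.\tag{5}$$
In particular, $I(y;z)\le R<\infty$.

**Scores.** We use the following identity of Verdú [10]. Let $\lambda,\lambda'$ be laws on $\mathbb C^N$ with finite second moments and $D(\lambda\|\lambda')<\infty$. With $\lambda_t=\lambda*\mathcal N_{\mathbb C}(0,t\mathbf I)$,
$$D(\lambda\|\lambda')-D(\lambda_b\|\lambda'_b)=\int_0^b\mathrm E_{\lambda_t}\big\|\nabla_{w^*}\log(\lambda_t/\lambda'_t)\big\|^2dt.\tag{6}$$

Let $w_t=y+B_t$, where $B$ is an independent Brownian motion with $B_t\sim\mathcal N_{\mathbb C}(0,t\mathbf I)$. For a random element $u$, define the score $T_t(u)=\nabla_{w^*}\log p(w_t|u)$.

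Suppose that $(w_a,u,v)$ is independent of the increments of $B$ after time $a$, and that $I(w_a;u|v)<\infty$. Let $t$ be independent and uniform on $(a,a+b)$. Tweedie's formula gives $T_t(u)=\mathrm E[w_a-w_t|t,w_t,u]/(t-a)$, and therefore
$$\mathrm E[T_t(u,v)\,|\,t,w_t,v]=T_t(v).\tag{7}$$
Applying (6) to the laws of $w_a$ given $(u,v)$ and given $v$ yields
$$\|T_t(u,v)-T_t(v)\|_*^2=\frac{I(w_a;u|w_{a+b},v)}{bN}\le\frac{I(w_a;u|v)}{bN}.\tag{8}$$

Next, apply (6) to the true law of $y$ given $z$ and to $p_\theta(\cdot|z)$. Their expected divergence is at most $\Delta$ by (3). The smoothed decoder has the score
$$(\Gamma+t\mathbf I)^{-1}(\mu-w_t)=S-(\Gamma+t\mathbf I)^{-1}(tS+B_t).$$
For $0\le a\le b$ and $\tau\le b\le1$, it follows that
$$\|T_t(z)-S\|_*^2\le C(\delta/b+b)\le Cb.\tag{9}$$
Taking $a=0$, $b=\tau$, and constant $v$ in (7)–(9), we obtain
$$I(y;z|w_\tau)\le\tau N\|T_t(z)\|_*^2\le C\tau N.\tag{10}$$

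The first lemma shows that $\bar S$ can be recovered from one latent sample and a slightly noisy copy of $y$.

**Lemma 1.** *Under the assumptions of Theorem 3, $\operatorname{mmse}(\bar S|z,w_\tau)\le C\tau^{1/8}N$.*

*Proof.* Write $w=w_\tau$. Let $y'$ be a conditionally independent copy of $y$ given $(z,w)$, and mark the encoder outputs at $y'$ by primes. Let $q_j,q'_j$ be the $j$th marginals of $q_y,q_{y'}$.

*Step 1: The two encoders are close.* Put $\iota_j=I(y;z_j|z_{-j},w)$. Since $q_y$ is a product measure,
$$\iota_j=\mathrm h(z_j|z_{-j},w)-\mathrm h(z_j|y)\le\mathrm h(z_j|z_{<j},w)-\mathrm h(z_j|y).$$
Thus $\sum_j\iota_j\le I(y;z|w)\le C\tau N$.

If $r_j$ is the density of $z_j$ given $(z_{-j},w)$, then $\iota_j=\mathrm ED(q_j\|r_j)=\mathrm ED(q_j'\|r_j)$. Let $\omega_j$ be the total variation distance between $q_j$ and $q_j'$, and let $\ell_j=\log(q_j(z_j)/q_j'(z_j))$. Pinsker's inequalities state that $\mathrm{TV}(q,r)\le\sqrt{D/2}$ and $\mathrm E_q|\log(q/r)|\le D+\sqrt{2D}$, where $D=D(q\|r)$. Comparing both encoders with $r_j$ gives
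$$\sum_j\mathrm E\omega_j+\sum_j\mathrm E|\ell_j|\le C\sum_j(\iota_j+\sqrt{\iota_j})\le C\sqrt\tau N.\tag{11}$$

*Step 2: A coupling with little conditional information.* Given $(y,y',z,w)$, draw $x\sim q_y$ and $x'\sim q_{y'}$ as follows. Couple each pair of coordinates maximally, with independent residuals, and do so independently over $j$. Then $x_j\ne x'_j$ with probability $\omega_j$. Given also $x_j$, the law of $x_j'$ consists of an atom at $x_j$ and a part with density at most $1/(\omega_j\sigma_j')$.

We compare this law with the fixed kernel $(1-p_0)\delta_{x_j}+p_0\,g(x'_j-x_j)\,dx_j'$, where $p_0=\sqrt\tau/2$ and $g$ is the probability density
$$g(a)=\frac1{2\pi|a|(1+\log^2|a|)}.$$
Conditional mutual information is at most the expected divergence from any fixed kernel, so
$$I(w;x'|x)\le2p_0N_{\rm L}+\sum_j\mathrm E\Big[\omega_j\log\frac1{p_0\omega_j}\Big]+\sum_j\mathrm E\Big[\mathbf 1_{x_j\ne x_j'}\log\frac1{\sigma_j'\,g(x_j'-x_j)}\Big].\tag{12}$$
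The first two terms are at most $C\tau^{1/4}N$, by (11) and $\omega\log(1/\omega)\le\sqrt\omega$.

For the last term, set
$$b_j=1+\frac{|x_j-m_j|+|z_j-m_j|}{\sigma_j}+\frac{|x'_j-m'_j|+|z_j-m'_j|}{\sigma'_j}.$$
Each of the four ratios is distributed as the modulus of a standard normal variable. Moreover,
$$|x_j'-x_j|\le b_j\max(\sigma_j,\sigma_j'),\qquad|\log(\sigma_j/\sigma_j')|\le|\ell_j|+b_j^2.$$
The function $1/g(a)$ increases with $|a|$, and $\log(1+a^2)\le C|a|^{1/2}$. Hence the last logarithm in (12) is at most $|\ell_j|+F_j$, where
$$F_j=C\big(b_j^2+|\log\sigma_j|^{1/2}+|\log\sigma'_j|^{1/2}\big).$$
Since $|\log\sigma_j|\le1+D(q_j\|\mathcal N(0,1))$, (5) gives $\sum_j\mathrm EF_j^2\le CN$. By (11) and Cauchy–Schwarz, the last term of (12) is also at most $C\tau^{1/4}N$. The construction is symmetric, so
$$I(w;x'|x)+I(w;x|x')\le C\tau^{1/4}N.$$

*Step 3: The coupled scores agree.* Let $t$ be uniform on $(\tau,\tau+b)$ with $b=\tau^{1/8}$. Both $(y,x,w_t)$ and $(y',x',w_t)$ have the law of $(y,z,w_t)$. By (8), both $T_t(x)$ and $T_t(x')$ lie within squared distance $C\tau^{1/4}/b$ of $T_t(x,x')$. With (9), this gives
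$$\|S(x,y)-S(x',y')\|_*^2\le C\tau^{1/8}.$$
By Jensen's inequality, the same bound holds for $\|\bar S(y)-\bar S(y')\|_*^2=2\operatorname{mmse}(\bar S|z,w)/N$. ∎

The second lemma shows that the scores of several latent samples add up. It allows any $N_{\rm L}$ and full encoder covariances, since (5)–(10) do.

**Lemma 2.** *Let $\Delta\le\delta N$ and $\operatorname{mmse}(\bar S|z,w_\tau)\le C\kappa^2N$, where $\tau\le\kappa\le1$. There is a random vector $v$, generated from $y$ and independent noise, such that for every fixed $K\ge0$ and $t$ uniform on $(0,\tau)$,*
$$\Big\|T_t(z^1,\dots,z^K,v)-\bar S-\sum_{k=1}^K\big(S(z^k,y)-\bar S\big)\Big\|_*^2\le C_K\kappa.\tag{13}$$
*Moreover, $\|S-\Pi S\|_*^2\le C\kappa$.*

*Proof.* Let $v=\sqrt\beta\,\bar S+\xi$, with $\beta=\tau/\kappa$ and independent $\xi\sim\mathcal N_{\mathbb C}(0,\mathbf I)$. By the I-MMSE relation [11], $I(\bar S;v|u)$ is the integral of the nonincreasing conditional MMSE of $\bar S$ over signal-to-noise ratios in $[0,\beta]$. Together with (10), this gives
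$$I(y;v|z,w_\tau)\le\beta\operatorname{mmse}(\bar S|z,w_\tau)\le C\tau\kappa N,$$
$$\beta\operatorname{mmse}(\bar S|w_\tau,v)\le I(y;v|w_\tau)\le I(y;z|w_\tau)+I(y;v|z,w_\tau)\le C\tau N.$$
The first line, (8), and (9) imply $\|T_t(z,v)-S\|_*^2\le C\kappa$. The second line implies $\operatorname{mmse}(\bar S|t,w_t,v)\le C\kappa N$, because $w_\tau$ is a degraded version of $w_t$. Since $\mathrm E[S|t,w_t,v]=\mathrm E[\bar S|t,w_t,v]$, (7) now gives $\|T_t(v)-\bar S\|_*^2\le C\kappa$.

Define
$$X^k=T_t(z^k,v)-T_t(v),\qquad X=T_t(z^1,\dots,z^K,v)-T_t(v).$$
We have shown that
$$\|X^k-(S(z^k,y)-\bar S)\|_*^2\le C\kappa.\tag{14}$$
The samples are conditionally independent given $(y,w_\tau,v)$, so $I(y;z^1,\dots,z^K|w_\tau,v)\le\sum_kI(y;z^k|w_\tau,v)$. By (8), this says that $\|X\|_*^2\le\sum_k\|X^k\|_*^2$. By (7), $\langle X,X^k\rangle_*=\|X^k\|_*^2$. Therefore
$$\Big\|X-\sum_kX^k\Big\|_*^2\le\sum_{k\ne l}\langle X^k,X^l\rangle_*=K(K-1)\big\|\mathrm E[X^1|y,t,w_t,v]\big\|_*^2\le C_K\kappa,$$
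where the last step uses (14). This proves (13).

Now take $K=4$ and $O=\frac12\mathbf 1\mathbf 1^{\rm T}-\mathbf I_4$. This matrix is orthogonal and satisfies $O\mathbf 1=\mathbf 1$. Hence the vectors $\tilde z^k=\sum_lO_{kl}z^l$ are again independent samples of $q_y$.

The rotation preserves the sufficient statistics $\sum_kz^k$ and $\sum_kz^k(z^k)^{\rm T}$, so it leaves $T_t(z^1,\dots,z^4,v)$ unchanged. Applying (13) to both quadruples gives
$$\Big\|\sum_kS(z^k,y)-\sum_kS(\tilde z^k,y)\Big\|_*^2\le C\kappa.$$
Let $S_d$ be the Hermite component of degree $d$ of $S(\cdot,y)$ in $L^2(q_y)$. The left side equals
$$2\sum_{d\ge1}\Big(4-\sum_{k,l}O_{kl}^d\Big)\|S_d\|_*^2.$$
The inner sum is $2^{-d}(12+4(-1)^d)$. It equals $4$ for $d=1,2$ and is at most $1$ for $d\ge3$. Thus $6\|S-\Pi S\|_*^2\le C\kappa$. ∎

Lemmas 1 and 2 with $\kappa=\tau^{1/16}=\delta^{1/32}$ prove Theorem 3.

### B. Proofs of Theorem 1(a), Theorem 2, and Corollary 1

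Let $\mathcal C$ be the weak closure of the laws of complex-valued polynomials of degree at most two in finitely many real Gaussian variables. We need a known property of such limits, cf. [15], and include a proof.

**Lemma 3.** *A law in $\mathcal C$ whose moment generating function is finite everywhere is Gaussian.*

*Proof.* It suffices to treat real linear projections. After a rotation, the approximating variables have the form
$$X=a+\sum_j\big(b_j\epsilon_j+\lambda_j(\epsilon_j^2-1)\big),$$
with independent standard normal $\epsilon_j$ and $|\lambda_1|$ maximal. Tightness, the hypercontractive bound $\mathrm EX^4\le81(\mathrm EX^2)^2$, and the Paley–Zygmund inequality show that $\mathrm EX^2$ stays bounded.

Pass to a subsequence on which $(b_1,\lambda_1)\to(b,\lambda)$ and the remaining sum converges in law. If $\lambda\ne0$, the limit is $b\epsilon+\lambda\epsilon^2$ plus an independent variable, so some exponential moment is infinite. If $\lambda=0$, all cumulants of order at least three tend to zero, and the limit is Gaussian. ∎

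Consider any sequence of VAEs for the i.i.d. model with $\delta\to0$, and suppose that Lemma 2 applies with $\kappa\to0$. We identify its subsequential limits in three steps.

**Step 1: A scalar limit.** For $\eta=(\mu,c)\in\mathcal E=\mathbb C\times[0,\infty)$, let $p_\eta$ be the density of $\mathcal N_{\mathbb C}(\mu,1+c)$. With $\partial=\partial/\partial y^*$, put
$$s_\eta(y)=\partial\log p_\eta(y)=\frac{\mu-y}{1+c}.$$
Choose $J$ uniformly from $\{1,\dots,N\}$, and set $Y=y_J$ and $\eta=(\mu_J(z),c_J(z))$. Let the random measure $\Lambda$ be the law of $\eta$ given $(y,J)$. Then $S_J=s_\eta(Y)$, and $\bar S_J$ equals $\bar s:=\int s_\eta(Y)\,\Lambda(d\eta)$.

Divergence from a product measure is superadditive, so (3) gives $\mathrm ED(\operatorname{Law}(Y|\eta)\|p_\eta)\le\delta$. The law of $Y$ is fixed, and the $p_\eta$-mass of any disk vanishes as $\eta\to\infty$. By Pinsker's inequality, $\eta$ is tight, and hence so is $\Lambda$. Along a subsequence, $(Y,\Lambda,\eta)$ converges in law. We use the same symbols for the limit, in which
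$$\eta\,|\,(Y,\Lambda)\sim\Lambda,\qquad Y\,|\,\eta\sim p_\eta.$$

Under $p_\theta(\cdot|z)$, the $S_i$ are independent, centered, proper Gaussian variables of variance at most one. The Donsker–Varadhan inequality therefore gives
$$\tfrac12\mathrm E\big[|S_J|^2\mathbf 1_{|S_J|>a}\big]\le\delta+\log\mathrm E\exp\big(\tfrac12|W|^2\mathbf 1_{|W|>a}\big).$$
Thus $|S_J|^2$ is uniformly integrable, and so is $|\bar S_J|^2$ by Jensen's inequality. By truncation, $\bar s$ converges jointly with $(Y,\Lambda,\eta)$, and second moments converge.

In the limit, draw $H$ given $(Y,\Lambda,\eta)$ from
$$\mathcal N_{\mathbb C}\big(Y+s_\eta(Y),\,c/(1+c)\big).\tag{15}$$
This is the posterior for the prior $\mathcal N_{\mathbb C}(\mu,c)$. Hence $Y-H$ is standard complex Gaussian and independent of $(H,\eta)$. Dividing characteristic functions shows that $H\sim\nu$.

We have $Y+\bar s=\mathrm E[H|Y,\Lambda]$ and $Y+s_\eta(Y)=\mathrm E[H|Y,\eta]$, and $f$ is continuous. Orthogonality then gives
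$$\mathrm{NMSE}_\infty\to\mathsf M+\mathrm E|Y+\bar s-f(Y)|^2=2\mathsf M-\operatorname{mmse}(H|Y,\Lambda),\tag{16}$$
$$\mathrm{NMSE}_1\to2\mathsf M-\operatorname{mmse}(H|Y,\eta)\le2\mathsf M.\tag{17}$$
Finally, Lemma 2 gives $\mathrm E|S_J-(\Pi S)_J|^2\to0$. In the limit, the law of $s_\eta(Y)$ under $\Lambda$ therefore belongs to $\mathcal C$ almost surely.

**Step 2: $\Lambda$ is a posterior.** Define the Radon measure $\rho(d\eta)=\Lambda(d\eta)/p_\eta(Y)$. Fix a sequence of nonnegative functions in $C_c(\mathcal E)$ whose positivity sets cover $\mathcal E$. Let $U=\rho/\rho(\phi)$, where $\phi$ is the first of them with $\rho(\phi)>0$. The pairs $(Y,U)$ and $(Y,\Lambda)$ determine each other. We claim that
$$Y\,|\,(\eta,U)\sim p_\eta.\tag{18}$$

Take a real $\chi\in C_c^\infty(\mathbb C)$ and real $\phi_k\in C_c(\mathcal E)$, and set
$$\psi(y,\eta^1,\dots,\eta^K)=\chi(y)\prod_{k=1}^K\frac{\phi_k(\eta^k)}{p_{\eta^k}(y)}.$$
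Before passing to the limit, evaluate $\psi$ at $w_{t,J}$ and the $J$th decoder outputs of $z^1,\dots,z^K$. Integration by parts gives
$$\mathrm E\big[\partial\psi+\psi\,T_t(z^1,\dots,z^K,v)_J\big]=0.$$
Both $\psi$ and $\partial\psi$ are bounded and uniformly Lipschitz in $y$. We may thus substitute (13) and replace $w_{t,J}$ by $y_J$, with vanishing error. The terms $s_{\eta^k}$ cancel, and in the limit
$$\mathrm E\Big[\big(\partial\chi(Y)+(1-K)\bar s\,\chi(Y)\big)\prod_{k=1}^K\rho(\phi_k)\Big]=0\qquad(K\ge0).$$

Let $V=(\rho(\phi_0),\dots,\rho(\phi_d))$ with $\phi_0\ge0$. By linearity, every polynomial $F$ satisfies
$$\mathrm E\big[\partial\chi(Y)F(V)+\bar s\,\chi(Y)\big(F(V)-V\cdot\nabla F(V)\big)\big]=0.$$
The vector $V$ is bounded when $Y\in\operatorname{supp}\chi$, so the identity extends to $C^1$ functions $F$. For $\Phi\in C_c^\infty(\mathbb R^d)$, choose
$$F(V)=V_0\,\Phi\Big(\frac{V_1}{V_0+\epsilon},\dots,\frac{V_d}{V_0+\epsilon}\Big)\quad\text{on }V_0\ge0.$$
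Then $|F-V\cdot\nabla F|=O(\epsilon)$ uniformly, so the second term vanishes as $\epsilon\to0$.

On $\{\rho(\phi_0)>0\}$, the ratios $\rho(\phi)/\rho(\phi_0)$ generate the same $\sigma$-field as $U$. A monotone class argument now gives, for all bounded measurable $\Phi$,
$$0=\mathrm E\big[\partial\chi(Y)\rho(\phi_0)\Phi(U)\big]=\mathrm E\Big[\partial\chi(Y)\frac{\phi_0(\eta)\Phi(U)}{p_\eta(Y)}\Big].$$
Since $\chi$ is real, this holds for both real partial derivatives. The locally finite measure $A\mapsto\mathrm E[\mathbf 1_A(Y)\phi_0(\eta)\Phi(U)/p_\eta(Y)]$ is therefore a multiple of Lebesgue measure. This proves (18).

By (15) and (18), $Y-H$ is independent of $(H,U)$. Also, $Y$ has a positive density given $U$.

**Step 3: $U$ is a Gaussian representation.** By Steps 1 and 2 and Fubini's theorem, almost every $U$ has the following property. For Lebesgue-almost every $y\in\mathbb C$, the probability measure $\Lambda_y(d\eta)\propto p_\eta(y)U(d\eta)$ exists, and the law of $s_\eta(y)$ under it lies in $\mathcal C$.

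Fix such a $U$. Put $\vartheta=1/(1+c)\in(0,1]$ and
$$\Psi(a,r)=\log\int e^{2\vartheta\operatorname{Re}(\mu^*a)-\vartheta r}\,p_\eta(0)\,U(d\eta).$$
This function is finite at $(y,|y|^2)$ for almost every $y$. Since $\vartheta$ is bounded and $\Psi$ is convex, it is finite and continuous on $\mathbb C\times\mathbb R$. Moreover,
$$\log\int e^{2\operatorname{Re}(s_\eta(y)^*a)}\,\Lambda_y(d\eta)=\Psi\big(y+a,\,|y|^2+2\operatorname{Re}(y^*a)\big)-\Psi(y,|y|^2).$$
By Lemma 3, $s_\eta(y)$ is Gaussian under $\Lambda_y$. The right side is thus a polynomial of degree at most two in $(\operatorname{Re}a,\operatorname{Im}a)$. By continuity, this holds for all $y$.

Take $y$ and $a$ real, and let $y'=y+2a$. The symmetric function $\Psi((y+y')/2,\,yy')$ is a polynomial of degree at most two in each variable separately, so it is a polynomial. Setting $y'=-y$ shows that $\Psi(0,-y^2)-\Psi(0,0)$ is an even polynomial in $y$. It lies between $0$ and $y^2$, so it is linear in $y^2$. The cumulant generating function of $\vartheta$ under $\Lambda_0$ is therefore linear, and $c$ is constant $U$-almost everywhere.

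By (15), $H$ is now Gaussian given $(Y,U)$. By Bayes' rule, the law of $H$ given $U$ has a log-quadratic density on an affine subspace, so it is Gaussian as well. Consequently,
$$\operatorname{mmse}(H|Y,\Lambda)=\operatorname{mmse}(H|Y,U)\le\mathsf G.\tag{19}$$

*Proof of Theorem 1(a).* By Lemma 1, the three steps apply to every subsequence of a near-optimal sequence. Combine (4), (16), (17), and (19). ∎

*Proof of Theorem 2.* If the claim fails, (4) gives a sequence with $\delta\to0$ and $\mathrm{NMSE}_\infty\to\mathsf M$. With $f$ applied entrywise, $\|\bar S-(f(y)-y)\|_*\to0$. Approximating $f$ in $L^2(\operatorname{Law}Y)$ by Lipschitz functions shows that $\operatorname{mmse}(\bar S|w_\tau)/N\to0$.

Thus Lemma 2 applies with $\kappa\to0$, without Lemma 1, and the three steps hold. By (16), $f(Y)=\mathrm E[H|Y,U]$ almost surely. Given $U$, the right side is real-affine in $Y$, and $Y$ has a positive density. Hence $f$ is real-affine. Since $f(y)-y=\partial\log p_Y(y)$, the variable $Y$ is Gaussian. Then so is $H$, a contradiction. ∎

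*Proof of Corollary 1.* For fixed $y$,
$$S(z',y)-S(z,y)=\Gamma(z')^{-1}\big[\mu(z')-\mu(z)-(\Gamma(z')-\Gamma(z))S(z,y)\big].$$
Take $z'=m(y)$. By (5) and Cauchy–Schwarz,
$$\mathrm E\|\hat h^{\rm MAP}-\hat h^{(\infty)}\|\le(L_1+CL_2\sqrt N)\big(\mathrm E\|\sigma(y)\|^2\big)^{1/2}=o(\sqrt N).$$
The $J$th entries of the two estimators therefore have the same limits in law, jointly with $Y$. Fatou's lemma, (16), and (19) give the claim. ∎

### C. Proof of Theorem 1(b)

Fix a Gaussian representation $U$ and $\epsilon\in(0,1)$. We may take $U=(a,A)$ and $H=a+A\zeta$, where $\zeta\sim\mathcal N(0,\mathbf I_2)$ is independent of $U$, and $A\in\mathbb R^{2\times2}$ has orthogonal columns. The posterior of $\zeta$ given $(Y,U)$ is Gaussian with the diagonal precision $\mathbf I+2A^{\rm T}A$. Also, $I_0=I(Y;U)\le\log(1+P)$.

*Codebook.* Call a pair $(y,u)$ of length $N$ typical if the empirical averages of the four integrable functions
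$$\log p(Y|U),\qquad\log p(Y),\qquad|a|^2+\|A\|_{\rm F}^2,\qquad|\mathrm E[H|Y,U]-f(Y)|^2$$
are within $\epsilon$ of their means. Draw $L=\lceil e^{N(I_0+3\epsilon)}\rceil$ independent words with i.i.d. entries distributed as $U$.

On typical pairs, $p(y|u)/p(y)\le e^{N(I_0+2\epsilon)}$. By the standard covering argument [14, Sec. 10.5], the probability that no word is typical with $y$ is at most
$$o(1)+\exp\big(-Le^{-N(I_0+2\epsilon)}\big)=o(1).$$
Fix a codebook $u^1,\dots,u^L$ with this property. Words with $\sum_i(|a_i|^2+\|A_i\|_{\rm F}^2)>(P+\epsilon)N$ are never typical, and we replace them by zero. Let $k(y)$ be the first index typical with $y$, or $1$ if there is none.

*The VAE.* Let $z=(z_0,\zeta_1,\dots,\zeta_N)\in\mathbb R^{2N+1}$. The decoder rounds $Lz_0$ to the nearest $k\in\{1,\dots,L\}$ and outputs $\mu_i=a_i^k+A_i^k\zeta_i$ and $c=0$. The encoder draws
$$z_0\sim\mathcal N\big(k(y)/L,\,(LN)^{-2}\big)$$
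and, independently, each $\zeta_i$ from its exact posterior given $(y_i,u_i^{k(y)})$. This encoder is diagonal Gaussian.

*Loss and error.* Rounding fails with probability at most $2e^{-N^2/8}$. Given a failure, the expected loss and squared error are polynomially bounded in $N$, because every word has energy $O(N)$. Failures thus contribute $o(1)$.

The ELBO for $\zeta$ is tight. Apart from rounding failures, the loss at $y$ is therefore at most
$$\log(LN)+1-\log p(y|u^{k(y)}).$$
Likewise, the $i$th entries of $\hat h^{\rm MAP}$ and $\hat h^{(\infty)}$ both equal $\mathrm E[H|Y=y_i,U=u_i^{k(y)}]$, apart from these failures.

The normalized loss and the normalized squared distance to the CME are at most $C(1+\|y\|^2/N+\|f(y)\|^2/N)$. This bound is uniformly integrable, so observations without a typical word contribute $o(1)$. Typicality now yields
$$\Delta/N\le4\epsilon+o(1),\qquad\big|\mathrm{NMSE}-2\mathsf M+\operatorname{mmse}(H|Y,U)\big|\le\epsilon+o(1)$$
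for both estimators. Letting $\epsilon\to0$ slowly gives a near-optimal sequence with the limit $2\mathsf M-\operatorname{mmse}(H|Y,U)$.

Revealing $H$ in addition to $U$, independently with probability $\lambda$, gives another Gaussian representation and multiplies $\operatorname{mmse}(H|Y,U)$ by $1-\lambda$. Together with a diagonal argument for the supremum in (2), this gives the whole interval. ∎

If every component is proper, we can drop $\zeta$ and let the decoder output the component's mean and variance. Then $N_{\rm L}=1$, and the same limit holds for every $K$. The choice $U=H$, with unused latent coordinates set to their prior, shows that $\inf\Delta=o(N)$ for every $N_{\rm L}\ge1$.

### D. Proof of Corollary 2

The representation $U=\gamma$ has proper components and the error $\mathrm E[\gamma/(1+\gamma)]$. By Theorem 1(a) and Appendix C, it remains to show that no Gaussian representation has a larger error.

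For any such $U$, let $d=2\operatorname{Var}(\operatorname{Re}H|U)$. For all $\lambda\ge0$,
$$\mathrm Ee^{-\lambda\gamma}=\mathrm E\cos\big(2\sqrt\lambda\operatorname{Re}H\big)\le\mathrm Ee^{-\lambda d}.$$
Integration against $e^{-\lambda}d\lambda$ gives $\mathrm E[1/(1+\gamma)]\le\mathrm E[1/(1+d)]$. Therefore
$$\operatorname{mmse}(\operatorname{Re}H|Y,U)\le\operatorname{mmse}(\operatorname{Re}H|\operatorname{Re}Y,U)=\frac12\,\mathrm E\frac d{1+d}\le\frac12\,\mathrm E\frac\gamma{1+\gamma}.$$
Adding the same bound for the imaginary part completes the proof. ∎
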